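\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{\mathcal{H}_d}
\newcommand{\Vd}{\mathcal{V}_d}

\title{Global stabilisation of completely nonholonomic\\ port-Hamiltonian systems by potential energy shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set-point regulation by potential energy shaping and damping injection is established for nonholonomic port-Hamiltonian (pH) systems with no special kinematic structure. The system is assumed to be smooth and actuated in every admissible direction. The set-point must be reachable from every configuration, and the Lie algebra rank condition must hold there. A class of nonsmooth potentials, called \emph{ridged}, is introduced, and such a potential is constructed from the constraints alone. The resulting static control law does not involve the inertia or the damping of the plant. Apart from cancelling the open-loop potential, it respects any prescribed force bound. Carath\'eodory solutions exist from every initial state, the set-point is Lyapunov stable, and the configuration, momentum and control converge, either exponentially or in finite time. Both kinematic assumptions are necessary for the exponential estimate, and its H\"older dependence on the initial configuration is optimal. For systems with chained structure the potential is given by a formula.
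\end{abstract}

\section{Introduction}

A mechanical system with nonholonomic constraints cannot be asymptotically stabilised at a point by continuous static feedback \cite{Brockett}. Time-varying feedback removes this obstruction \cite{Coron92} and can give exponential \cite{MM}, faster than exponential \cite{GHZ} or finite-time \cite{Coron95} convergence. Discontinuous feedback removes it as well, explicitly for chained forms \cite{Astolfi} and abstractly for all asymptotically controllable systems \cite{CLSS,AB99,Rifford02}. Recently, predictive control has been shown to stabilise locally the regular set-points of analytic nonholonomic systems with force inputs \cite{MPC}. The general results in this list either concern the kinematic model or build the feedback from the full dynamic model.

Energy shaping is attractive because one control law then works for every inertia and every physical damping. Passivity-based regulation has, however, been tied to particular kinematics. Fujimoto, Sakai and Sugie \cite{FSS} used nonsmooth potentials for systems with three degrees of freedom. Lee and Lui \cite{LeeLui} gave time-varying and switching laws for systems that admit a passive decomposition. Yi, Ortega and Zhang \cite{YOZ} treated kinematic chained forms, almost globally in dimension three and locally in higher dimensions.

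The closest earlier result is due to Ferguson, Donaire, Renton and Middleton \cite{FDRM}. For two-input pH systems with \emph{chained structure} in coordinates $z$, they give a potential shaping and damping injection law under which $z(t)\to0$ whenever $z_1(0)\neq0$. Their law is unbounded near the hyperplane $z_1=0$. Neither Lyapunov stability nor a rate is obtained, and the behaviour of the momentum and of the control is left open.

In this paper, a control law of the same type, still independent of inertia and damping, is shown to achieve the following (Theorem~\ref{main}).
\begin{itemize}
\item Chained structure is replaced by reachability of the origin and the rank condition at the origin. Any number of inputs is allowed, and the origin may be a singular point of the constraints.
\item The origin is Lyapunov stable and attracts every initial state.
\item The configuration, momentum and control converge exponentially or, by choice of one parameter, in finite time.
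\item The shaping and damping forces obey any prescribed bound.
\end{itemize}
As in \cite{FDRM}, every admissible direction is actuated, and the input matrix and open-loop potential are known. Solutions are taken in the sense of Carath\'eodory. For the exponential law they are unique, even among Filippov solutions, from almost every initial state (Proposition~\ref{unique}). The kinematic assumptions are necessary for any controller to achieve the exponential estimate (Proposition~\ref{necessary}).

Several of the tools are borrowed. Regularising a control-Lyapunov function by inf-convolution is due to Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}. Its use to obtain semiconcave control-Lyapunov functions is due to Rifford \cite{Rifford00}, and finite minima of quadratics appear in \cite{AB07}. The general position argument in Lemma~\ref{approx} is in the spirit of Thurston's jiggling \cite{Thurston}. Adding a cross term to the energy, or to a power of it, is a standard way to obtain rates (see \cite{AGV,Shi}), and the finite-time exponents are those used for manipulators in \cite{Hong}. The new steps are the construction of a potential whose estimates are uniform down to the set-point, and the proof that a second-order system cannot stall on the ridges of such a potential, whatever its inertia.

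\medskip\noindent\textbf{Notation:}
Smooth means $C^\infty$. For a vector field $X$, $Xf=X^\top\nabla f$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A vector $\xi$ is a \emph{subgradient} of $f$ at $y$ if $f(y')\ge f(y)+\xi^\top(y'-y)-o(|y'-y|)$ as $y'\to y$.

\section{Problem formulation}

Consider a mechanical system with configuration $q\in\R^n$ and $n-m\geq1$ independent smooth constraints $G_c^\top(q)\dot q=0$. Let $Q=[X_1\ \cdots\ X_m]$ be a smooth matrix whose columns are an orthonormal basis of $\ker G_c^\top$. Eliminating the Lagrange multipliers as in \cite{vdSM} and \cite[Proposition~3]{FDRM} gives
\begin{equation}\label{plant}
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&Q\\-Q^\top&J-D\end{bmatrix}
\begin{bmatrix}\nabla_q\mathcal H\\ \nabla_p\mathcal H\end{bmatrix}
+\begin{bmatrix}0\\G\end{bmatrix}u,
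\qquad
\mathcal H=\underbrace{\tfrac12p^\top M^{-1}(q)p}_{\mathcal T}+\mathcal V(q).
\end{equation}
Here $p,u\in\R^m$, $M=M^\top>0$, $J(q,p)=-J^\top(q,p)$ and $D(q,p)=D^\top(q,p)\ge0$. All data are smooth and $G(q)$ is invertible.

The velocity $v=M^{-1}p$ equals $Q^\top\dot q$, so it is available without knowledge of $M$. The preliminary feedback
\begin{equation}\label{pre}
u=G^{-1}\big(Q^\top\nabla\mathcal V+\tau\big)
\end{equation}
puts \eqref{plant} in the form
\begin{equation}\label{vform}
\dot q=Qv,\qquad M\dot v=\tau+\chi(q,v),\qquad \dot{\mathcal T}=v^\top\tau-v^\top Dv,
\end{equation}
where $\chi=(J-D-\dot M)v-Q^\top\nabla_q\mathcal T$ is smooth and $\chi(q,0)=0$.

An absolutely continuous path is \emph{admissible} if it satisfies the constraints almost everywhere. Let $d(q)$ be the infimum of the Euclidean lengths of admissible paths from $q$ to the origin. Clearly $d(q)\ge|q|$.

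\begin{assum}\label{ass}
(a) Every configuration is joined to the origin by an admissible path.
(b) The fields $X_1,\dots,X_m$ and their iterated Lie brackets span $\R^n$ at the origin. The least bracket length that suffices is denoted by $r$.
\end{assum}

By the Chow--Rashevskii theorem, Assumption~\ref{ass} holds for every completely nonholonomic system, that is, whenever the brackets span $\R^n$ at every point.

\medskip\noindent\textbf{Problem statement:}
Under Assumption~\ref{ass}, find a potential shaping and damping injection law $\tau(q,v)$, determined by the constraints alone, that makes $(q,p)=0$ globally asymptotically stable for every plant \eqref{plant}.

\medskip
A \emph{solution} of the closed loop is a locally absolutely continuous function that satisfies the equations at almost every time.

\section{Ridged potentials}

The shaped potential has to exert a force in some admissible direction at every configuration other than the origin. In this section, such a potential is obtained as a minimum of smooth functions.

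\subsection{Definition}

Let $\{O_j\}$ be a countable, locally finite open cover of $\R^n\setminus\{0\}$, and let $V_j$ be smooth on $O_j$. Put
\begin{equation}\label{minform}
V(q)=\min\{V_j(q):q\in O_j\},\qquad V(0)=0,\qquad g_j=Q^\top\nabla V_j .
\end{equation}
The piece $j$ is \emph{active} at $q$ if it attains this minimum. The set of active pieces is denoted by $\mathcal I(q)$. A \emph{ridge point} is a point with more than one active piece.

\begin{defn}\label{ridged}
The function \eqref{minform} is a \emph{ridged potential} if it is continuous, the set where any given piece is active is closed in $\R^n\setminus\{0\}$, and the following hold.
\begin{itemize}
\item[(R1)] $V$ is radially unbounded, and $c|q|^2\le V\le C|q|^{2/r}$ on each bounded set.
\item[(R2)] For some constant $\bar g$, active pieces satisfy $|g_j|\le2\bar g\sqrt V$ everywhere. On each bounded set they also satisfy $|g_j|^2\ge cV$ and $|X_aX_bV_j|\le C$ for all $a,b$, uniformly in $j$.
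\item[(R3)] If $i\ne j$ are both active at $q$, then $g_i(q)\ne g_j(q)$.
\item[(R4)] If $q(\cdot)$ is a $C^1$ admissible path with $q(0)=0$ and $\dot q(0)\ne0$, then, in some interval $(0,t_1)$, $q(t)$ is a ridge point for at most countably many $t$.
\end{itemize}
\end{defn}

Near any $q\ne0$, only pieces in $\mathcal I(q)$ can be active, so $V$ is there the minimum of these finitely many functions. Properties (R1) and (R2) will give convergence. Properties (R3) and (R4) will give existence of solutions.

\subsection{Construction}

The potential is a regularisation of $d^2$. Near the origin it is built from the nilpotent approximation, whose standard properties are recalled first.

\begin{lem}[\cite{Bellaiche}, {\cite[Chapter 2]{Jean}}]\label{nil}
Under Assumption~\ref{ass}(b), there are local coordinates $z$ centred at the origin, integer weights $1=w_1\le\dots\le w_n=r$ and polynomial vector fields $\hat Q=[\hat X_1\ \cdots\ \hat X_m]$ with the following properties, where $\Delta_s=\operatorname{diag}(s^{w_1},\dots,s^{w_n})$.
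\begin{itemize}
\item[(i)] As $s\to0$, the fields $X_a^s(x)=s\Delta_s^{-1}X_a(\Delta_sx)$ converge to $\hat X_a$ with all derivatives, uniformly on compact sets.
\item[(ii)] Let $\hat d(x)$ be the infimum of $\int|v|\,dt$ over inputs that steer $\dot x=\hat Qv$ from $x$ to $0$. Then $\hat d$ is finite, continuous and positive for $x\neq0$. Moreover $\hat d(\Delta_sx)=s\hat d(x)$, and $d(z)/\hat d(z)\to1$ as $z\to0$.
\end{itemize}
\end{lem}

By (i), $\hat X_a$ is unchanged by the rescaling. Also by (i), the rows of $Q(0)$ of weight greater than one vanish in the coordinates $z$, and the rows of $\hat Q$ of weight one are constant and equal to those of $Q(0)$. Hence $\hat Q$ has full rank everywhere. Let $E(x)=\operatorname{diag}(w_1,\dots,w_n)x$ be the generator of the dilations.

\begin{lem}\label{eik}
Under Assumption~\ref{ass}, $d$ is continuous, and every subgradient $\xi$ of $d$ at $y\ne0$ satisfies $|Q^\top(y)\xi|=1$. Every subgradient $\xi$ of $\hat d$ at $y\ne0$ satisfies $|\hat Q^\top(y)\xi|=1$ and $\xi^\top E(y)=\hat d(y)$.
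\end{lem}

\begin{lem}\label{approx}
Let $f:\R^n\to[0,\infty)$ be continuous, let $A$ be compact, let $Y_1,\dots,Y_l$ be smooth vector fields with no zeros in $A$, and let $\varepsilon>0$. There is a finite family $\mathcal P$ of quadratic polynomials such that, whenever $P\in\mathcal P$ attains $\min\mathcal P$ at a point $x\in A$:
\begin{itemize}
\item[(i)] $|P(x)-f(x)|<\varepsilon$;
\item[(ii)] $f$ has a subgradient $\xi$ at some $y$ with $|y-x|<\varepsilon$ such that $|Y_aP(x)-\xi^\top Y_a(y)|<\varepsilon$ for all $a$;
\item[(iii)] any other member $P'$ that attains the minimum at $x$ has $Y_aP'(x)\ne Y_aP(x)$ for all $a$.
\end{itemize}
\end{lem}

Both lemmas are proved in the Appendix.

\begin{prop}\label{exists}
Under Assumption~\ref{ass}, a ridged potential exists.
\end{prop}

\begin{proof}
For $k\in\mathbb Z$ let $s_k=2^k$ and $O_k=\{q:s_k/2<d(q)<2s_k\}$. These bounded open shells form a locally finite cover of $\R^n\setminus\{0\}$. Write $a\simeq b$ for $0.99\,b\le a\le1.01\,b$.

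\emph{Step 1: approximation on one shell.}
Apply Lemma~\ref{approx} to $d$ on the closure of $O_k$, with the fields $X_a$ and a small $\varepsilon$. By Lemma~\ref{eik}, this gives a finite family $\mathcal P_k$ such that, at each point of $O_k$, a minimising member $P$ and any other minimising member $P'$ satisfy
\begin{equation}\label{shell}
P\simeq d,\qquad |Q^\top\nabla P|\simeq1,\qquad X_1P\ne X_1P'.
\end{equation}

\emph{Step 2: a uniform choice on small shells.}
Apply Lemma~\ref{approx} once to $\hat d$ on $\hat A=\{1/4\le\hat d\le4\}$, with the fields $\hat X_1,\dots,\hat X_m,E$. Call the resulting family $\hat{\mathcal P}$. By Lemma~\ref{eik}, $\varepsilon$ can be chosen so that $\hat P/\hat d$, $|\hat Q^\top\nabla\hat P|$ and $E\hat P/\hat d$ lie in $[0.995,1.005]$ for minimising members $\hat P$. By compactness, $|\hat X_1(\hat P-\hat P')|$ and $|E(\hat P-\hat P')|$ are bounded away from zero where two distinct members both minimise.

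For $k\le k_0$, redefine $\mathcal P_k$ to consist of the functions $P(z)=s_k\hat P(\Delta_{s_k}^{-1}z)$ with $\hat P\in\hat{\mathcal P}$. With $s=s_k$ and $x=\Delta_s^{-1}z$,
\[
X_aP(z)=X_a^s\hat P(x),\qquad X_aX_bP(z)=s^{-1}X_a^sX_b^s\hat P(x),\qquad EP(z)=sE\hat P(x).
\]
By Lemma~\ref{nil}, if $k_0$ is sufficiently negative then $\Delta_{s_k}^{-1}O_k\subset\hat A$ and \eqref{shell} still holds. In addition, distinct minimising members satisfy
\begin{equation}\label{small}
|X_aX_bP|\le C/s_k,\qquad |\Delta_{s_k}\nabla_zP|\le Cs_k,\qquad EP\simeq d,\qquad |E(P-P')|\ge cs_k,
\end{equation}
with constants independent of $k\le k_0$.

\emph{Step 3: gluing.}
For $j=(k,P)$ with $P\in\mathcal P_k$, define $V_j=s_k^2+P^4/s_k^2$ on $O_k$, and let $V$ be given by \eqref{minform}. All members of $\mathcal P_k$ are positive on $O_k$, so an active piece comes from a minimising member.

Put $\theta=d/s_k$. The least piece belonging to shell $k$ is within $5\%$ of $d^2(\theta^2+\theta^{-2})$. At every $q\ne0$ some $k$ has $\theta^2+\theta^{-2}\le5/2$. Hence
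\[
d^2\le V\le2.7\,d^2,
\]
and a piece of shell $k$ can be active only where $\theta^2+\theta^{-2}\le3$. That set is a compact subset of $O_k$. It follows that $V$ is continuous and that the active sets are compact. Lemma~\ref{nil}(ii) gives $d\le C|q|^{1/r}$ on bounded sets, which proves (R1).

For an active piece, $g_j=4P^3s_k^{-2}Q^\top\nabla P$, so $|g_j|$ is within $5\%$ of $4d^3/s_k^2=4\theta^2d$. Thus $|g_j|\asymp\sqrt V$ with absolute constants. Moreover,
\[
X_aX_bV_j=s_k^{-2}\big(12P^2\,X_aP\,X_bP+4P^3X_aX_bP\big)
\]
is bounded uniformly for $k\le k_0$ by \eqref{shell} and \eqref{small}. Only finitely many other pieces meet a given bounded set. This proves (R2).

Two active pieces of the same shell have $P=P'$ and $X_1P\ne X_1P'$, so their vectors $g_j$ differ. For two different shells, the values of $4d^3/s_k^2$ differ by a factor of at least four, so the norms $|g_j|$ differ. This proves (R3). For $k\le k_0$, $EV_j$ is within $5\%$ of $4d^4/s_k^2$. The same two cases and \eqref{small} therefore show that, near the origin,
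\begin{equation}\label{gap}
|E(V_i-V_j)|\ge c\,d^2\qquad\text{for distinct active pieces } i,j.
\end{equation}

\emph{Step 4: paths leaving the origin.}
Let $\dot z=\sum_a v_a(t)X_a(z)$, with $v$ continuous, $z(0)=0$ and $v(0)\ne0$. Let $\hat x$ solve $\dot{\hat x}=\hat Q(\hat x)v(0)$ with $\hat x(0)=0$. Invariance under rescaling gives $\hat x(\sigma)=\Delta_\sigma x_*$ for some $x_*\ne0$. Differentiating at $\sigma=1$ gives $\hat Q(x_*)v(0)=E(x_*)$.

The path $\sigma\mapsto\Delta_t^{-1}z(t\sigma)$ solves $dx/d\sigma=\sum_av_a(t\sigma)X_a^t(x)$. By Lemma~\ref{nil}(i), it converges to $\hat x$ in $C^1[0,1]$ as $t\to0$. Evaluating at $\sigma=1$,
\[
d(z(t))/t\to\hat d(x_*)>0,\qquad \Delta_t^{-1}\big[t\dot z(t)-E(z(t))\big]\to0 .
\]
Pieces active at $z(t)$ thus have $s_k\asymp t$, and $|\Delta_t\nabla_zV_j|\le Ct^2$ by \eqref{small}. Hence $t\frac{d}{dt}V_j=EV_j+o(t^2)$, uniformly over these pieces. By \eqref{gap}, distinct active pieces have distinct time derivatives for all small $t>0$. The small positive times at which $z(t)$ is a ridge point are therefore isolated, which proves (R4).
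\end{proof}

\section{Stabilisation via a ridged potential and damping injection}

\subsection{Stabilising control law}

Let $V$ be a ridged potential, and enumerate its pieces. Define $g(q)=g_j(q)$, where $j$ is the first active piece, and $g(0)=0$. Choose $k_p,k_d>0$ and $\alpha\in(0,1]$, and put $\beta=2\alpha/(1+\alpha)$. The shaped energy is
\[
\Hd=\mathcal T+\Vd,\qquad \Vd=\Phi(V),\qquad \Phi(s)=k_p\int_0^{\sqrt s}\tanh^\alpha\!\sigma\,d\sigma .
\]
It is continuous, positive definite and radially unbounded as a function of $(q,v)$ in the sense that its sublevel sets are compact. The control law is \eqref{pre} with
\begin{equation}\label{law}
\tau=-\underbrace{k_p\tanh^\alpha\!\big(\sqrt V\big)\frac{g}{2\sqrt V}}_{F(q)}
-\underbrace{k_d\tanh^\beta(|v|)\frac{v}{|v|}}_{R(v)},
\end{equation}
where $F(0)=0$ and $R(0)=0$. The term $F=\Phi'(V)g$ is the force of the potential $\Vd$, and it is continuous except at ridge points. The term $R$ is continuous and injects damping. Neither depends on $M$, $J$ or $D$.

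The next lemma extends the chain rule across ridges. Its second statement expresses the fact that the rate of change of $V$ can jump only downwards.

\begin{lem}\label{calc}
Let $q$ and $v$ be Lipschitz on $[t_0,t_1]$ with $\dot q=Q(q)v$. Put $\psi=\min_{j\in\mathcal I(q)}g_j^\top v$, with $\psi=0$ where $q=0$. Then
\begin{align}
\Vd(q(t_1))-\Vd(q(t_0))&=\int_{t_0}^{t_1}F^\top v\,dt,\label{chain}\\
\psi(t_1)-\psi(t_0)&\le\int_{t_0}^{t_1}\big(g^\top\dot v+C|v|^2\big)\,dt,\label{second}
\end{align}
where $C$ depends only on $V$ and on a bound for $|q|$.
\end{lem}

\begin{proof}
Suppose first that $q$ does not vanish. After subdividing the interval, $\nu=V\circ q$ is the minimum of finitely many functions $\nu_j=V_j\circ q$. Their derivatives $\dot\nu_j=g_j^\top v$ are Lipschitz. For large $K$, each $\nu_j-Kt^2/2$ is concave, and hence so is $\nu-Kt^2/2$. At every time, $\psi-Kt$ is a supergradient of the latter function, so it is non-increasing. Consequently $\psi$ is differentiable almost everywhere and $\psi(t_1)-\psi(t_0)\le\int\dot\psi\,dt$.

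If two almost everywhere differentiable functions agree on a set, then their derivatives agree at almost every point of that set. Applying this twice shows that, for almost every $t$ and every active $j$,
\[
\psi=\dot\nu=g_j^\top v,\qquad
\dot\psi=\ddot\nu_j=g_j^\top\dot v+\sum_{a,b}v_av_bX_aX_bV_j .
\]
Both claims now follow, the second by (R2).

In general, $|\psi|\le2\bar g\sqrt V|v|$. So $\psi$ and $\Vd\circ q$ are continuous and zero at every time at which $q=0$. Both claims therefore extend to the closure of each component of $\{t:q(t)\ne0\}$. Where $q=0$, the integrand in \eqref{chain} is zero and that in \eqref{second} is non-negative. The integrands are bounded, so summing over the components completes the proof.
\end{proof}

Closed-loop solutions are locally Lipschitz. By \eqref{vform} and \eqref{chain}, $\Hd$ is locally absolutely continuous along each of them, with the power balance
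\begin{equation}\label{power}
\dot{\mathcal H}_d=-v^\top Dv-v^\top R(v)\le0 .
\end{equation}

\subsection{Stability analysis}

It is first verified that the discontinuous closed loop has solutions for all time.

\begin{prop}\label{solutions}
From every initial state, the closed loop \eqref{vform}, \eqref{law} has a solution, and every solution extends to $[0,\infty)$.
\end{prop}

\begin{proof}
By \eqref{power}, a solution stays in a compact set. It is therefore Lipschitz and has a limit at any finite end time. So it suffices to prove local existence from every state $(q_0,v_0)$. From $(0,0)$ there is the constant solution.

Let $q_0=0$ and $v_0\ne0$. The right-hand side is measurable and locally bounded, so a Filippov solution exists \cite{Filippov}. Its configuration is a $C^1$ admissible path. By (R4), the right-hand side is continuous at the current state for almost every small $t$. The differential equation therefore holds almost everywhere.

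Let $q_0\ne0$, and let $\mathcal I_1$ be the set of $j\in\mathcal I(q_0)$ that minimise $g_j^\top v_0$. For $i\in\mathcal I_1$, replace $V$ and $g$ in \eqref{law} by $V_i$ and $g_i$. The resulting system is continuous, so it has a $C^1$ solution. Along that solution the functions $\nu_j=V_j\circ q$, $j\in\mathcal I(q_0)$, are $C^2$, and
\[
\ddot\nu_j(0)=a_j-\langle g_j,g_i\rangle,\qquad
\langle x,y\rangle:=\Phi'(V(q_0))\,x^\top M^{-1}(q_0)\,y,
\]
where the numbers $a_j$ do not depend on $i$. Choose $i\in\mathcal I_1$ to minimise $\Gamma_i=a_i-\frac12\langle g_i,g_i\rangle$. For any other $j\in\mathcal I_1$, (R3) gives
\[
\ddot\nu_j(0)-\ddot\nu_i(0)=\Gamma_j-\Gamma_i+\tfrac12\langle g_j-g_i,g_j-g_i\rangle>0 .
\]
For $j\in\mathcal I(q_0)\setminus\mathcal I_1$, already $\dot\nu_j(0)>\dot\nu_i(0)$. Thus $i$ is the only active piece for small $t>0$, and the solution of the modified system solves the closed loop.
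\end{proof}

The main result can now be proved. No invariance principle is needed, because Lemma~\ref{calc} provides a strict, though discontinuous, Lyapunov function.

\begin{thm}\label{main}
Let Assumption~\ref{ass} hold and let $V$ be a ridged potential, which exists by Proposition~\ref{exists}. For all $k_p,k_d>0$, all $\alpha\in(0,1]$ and every plant \eqref{plant}, the law \eqref{pre}, \eqref{law} makes $(q,p)=0$ globally asymptotically stable, with $|\tau|\le\bar gk_p+k_d$.

Moreover, put $e_0=|q(0)|^{1/r}+|p(0)|$. For each plant and each bounded set of initial states, there are $C,\lambda>0$ such that every solution from that set satisfies the following.
\begin{itemize}
\item[(i)] If $\alpha=1$, then $|q(t)|+|p(t)|+|\tau(t)|\le Ce_0\exp(-\lambda t)$ for all $t\ge0$.
\item[(ii)] If $\alpha<1$, then $q(t)$, $p(t)$ and $\tau(t)$ vanish for all $t\ge Ce_0^{(1-\alpha)/2}$.
\end{itemize}
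In both cases $u(t)$ tends to the equilibrium input $(G^{-1}Q^\top\nabla\mathcal V)(0)$.
\end{thm}

\begin{proof}
The bound on $\tau$ follows from (R2), and Lyapunov stability follows from \eqref{power}. Fix a sublevel set of $\Hd$ that contains the initial states. It is compact and positively invariant. On it, $\mathcal T\asymp|v|^2\asymp|p|^2$ and $\Vd\asymp V^{(1+\alpha)/2}$. By (R2) and $\beta\le1$,
\[
g^\top M^{-1}F\ge c\Vd,\qquad |g|\le C\Vd^{1/(1+\alpha)},\qquad
|\chi|+|R|\le C|v|^\beta,\qquad v^\top R\ge c|v|^{1+\beta}.
\]
Since $M\dot v=-F-R+\chi$, it follows that
\[
g^\top\dot v\le-c\Vd+C\Vd^{1/(1+\alpha)}|v|^\beta .
\]
Apply Young's inequality with exponents $1+\alpha$ and $(1+\alpha)/\alpha$, noting that $\beta(1+\alpha)/\alpha=2$. Then \eqref{second} gives
\begin{equation}\label{cross}
\psi(t_1)-\psi(t_0)\le\int_{t_0}^{t_1}\big(C|v|^2-c\Vd\big)\,dt .
\end{equation}

Let $\kappa=\frac12+\frac1{1+\alpha}\ge1$, so that $2(\kappa-1)+1+\beta=2$. By \eqref{power} and $\Hd\ge c|v|^2$,
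\begin{equation}\label{Hk}
\frac{d}{dt}\Hd^\kappa\le-c\,\Hd^{\kappa-1}|v|^{1+\beta}\le-c|v|^2 .
\end{equation}
Also $|\psi|\le2\bar g\sqrt V|v|\le C\Hd^\kappa$. For small $\varepsilon>0$, the function $W=\Hd^\kappa+\varepsilon\psi$ therefore satisfies $W\asymp\Hd^\kappa$. By \eqref{cross} and \eqref{Hk}, it also satisfies
\[
W(t_1)-W(t_0)\le-c\int_{t_0}^{t_1}\Hd\,dt\qquad\text{for all }t_0\le t_1 .
\]
Thus $W$ is non-increasing, and $\dot W\le-cW^{1/\kappa}$ almost everywhere. Recall that the increment of a non-increasing function is at most the integral of its derivative.

If $\alpha=1$, then $\kappa=1$. Applying this fact to $\log W$ while $W>0$ gives $\Hd(t)\le C\Hd(0)\exp(-ct)$. By (R1) and (R2), $\Hd(0)\le Ce_0^2$ and $|q|^2+|p|^2+|\tau|^2\le C\Hd$. This proves (i).

If $\alpha<1$, applying it to $W^{1-1/\kappa}$ shows that $W$ vanishes from time $C\Hd(0)^{\kappa-1}$ onwards. Here $\Hd(0)\le Ce_0^{1+\alpha}$ and $(1+\alpha)(\kappa-1)=(1-\alpha)/2$. This proves (ii). The limit of $u$ follows from \eqref{pre}.
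\end{proof}

\begin{rem}
If $\alpha=1$ and $D$ is positive definite everywhere, the proof also works with $k_d=0$, using $v^\top Dv\ge c|v|^2$ in \eqref{Hk}. The law then needs no velocity measurement.
\end{rem}

\begin{rem}
The law of \cite{FDRM} does not converge exponentially for any choice of gains. It dissipates power at least $k\dot z_1^2/z_1^2$, where $k>0$ is a gain. If $h_0$ is its initial closed-loop energy, the Cauchy--Schwarz inequality gives $|z_1(t)|\ge|z_1(0)|\exp(-\sqrt{h_0t/k})$.
\end{rem}

By Ryan's theorem \cite{Ryan}, no locally bounded static law makes the origin asymptotically stable with respect to all Filippov solutions. For the exponential law, the two notions of solution differ only on a null set of initial states.

\begin{prop}\label{unique}
Let $\alpha=1$. From almost every initial state, the closed loop has exactly one solution. This solution meets ridge points only at isolated times, and it is also the only Filippov solution.
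\end{prop}

The proof is given in the Appendix.

\subsection{Necessity of the assumptions}

\begin{prop}\label{necessary}
Let $\gamma>0$. Suppose that for each bounded set of configurations $q_0$ there are $C,\lambda>0$ such that, from each state $(q_0,0)$, some input to \eqref{plant} achieves
\[
|q(t)|+|p(t)|\le C|q_0|^\gamma\exp(-\lambda t).
\]
Then Assumption~\ref{ass} holds and $\gamma\le1/r$.
\end{prop}

\begin{proof}
The trajectory from $q_0$ has length at most $C|q_0|^\gamma$ and tends to the origin. Reparametrising it by arc length proves Assumption~\ref{ass}(a), and shows that $d(q)\le C|q|^\gamma$ near the origin.

Let $\mathcal L$ be the real Lie algebra generated by the $X_a$, and suppose that $\mathcal L(0)$ has dimension $l<n$. Choose $Y_1,\dots,Y_l\in\mathcal L$ whose values form a basis of $\mathcal L(0)$. For small $t_i$, the points $e^{t_lY_l}\circ\dots\circ e^{t_1Y_1}(0)$ form an $l$-dimensional submanifold. Let $h$ be a smooth function that vanishes on it, with $\nabla h(0)\ne0$. Differentiating in the $t_i$ gives $Y_1^{a_1}\cdots Y_l^{a_l}h(0)=0$ for all exponents.

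Each element of $\mathcal L$ is a linear combination of the $Y_i$ plus an element that vanishes at $0$. Exchanging adjacent factors changes a product of elements of $\mathcal L$ by a shorter product. By induction on length, every such product is a linear combination of operators $Z_1\cdots Z_bY_1^{a_1}\cdots Y_l^{a_l}$ with $Z_i(0)=0$. Hence every derivative $X_{a_1}\cdots X_{a_N}h$ vanishes at the origin.

Integrating $N$ times along admissible paths gives $|h|\le C_Nd^N\le C_N'|q|^{N\gamma}$ near the origin. For $N\gamma>1$ this contradicts $\nabla h(0)\ne0$, so Assumption~\ref{ass}(b) holds. Finally, $d\asymp|q|^{1/r}$ on the $z_n$-axis of Lemma~\ref{nil}, so $\gamma\le1/r$.
\end{proof}

Thus, if an estimate of this type can be achieved at all, even in open loop with an exact model, then \eqref{law} achieves it with the best possible exponent.

\section{Chained structure example}

Proposition~\ref{exists} relies on compactness arguments. In this section, a ridged potential is written down for the systems of \cite{FDRM}.

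\subsection{Coordinate transformation}

Let $n\geq 3$, and take the chained coordinates $z\in\R^n$ as the configuration. Chained structure means that the admissible directions are spanned by
\[
Y_1=(1,0,z_2,\dots,z_{n-1})^\top,\qquad Y_2=(0,1,0,\dots,0)^\top .
\]
So one may take $X_1=Y_1/|Y_1|$ and $X_2=Y_2$, and Assumption~\ref{ass} holds with $r=n-1$. Define
\[
\eta_k=\sum_{i=0}^{k-1}(-1)^i\frac{(k-1)!}{(k-1-i)!}\,z_1^{k-1-i}z_{i+2},\qquad k=1,\dots,n-1 .
\]
Then $(z_1,\eta)$ are global coordinates, with $Y_1\eta_k=0$ and $Y_2\eta_k=z_1^{k-1}$. Give $z_1$ weight one and $\eta_k$ weight $k$. Both $Y_1$ and $Y_2$ then lower the degree of a homogeneous function by one.

\subsection{Shaped potential}

Let $\ell=2\operatorname{lcm}(1,\dots,n-1)$ and $N=\sum_k\eta_k^{\ell/k}$. Where $\eta\ne0$, put
\[
\rho=N^{1/\ell},\qquad \sigma=\frac{z_1}{\rho},\qquad \theta_k=\frac{\eta_k}{\rho^k},\qquad
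\pi(\sigma,\theta)=\sum_{k=1}^{n-1}\frac1k\,\theta_k^{\ell/k-1}\sigma^{k-1}.
\]
Differentiation gives $Y_1\rho=Y_1\theta_k=0$ and
\begin{equation}\label{derivs}
\rho Y_1\sigma=1,\qquad Y_2\rho=\pi,\qquad \rho Y_2\sigma=-\sigma\pi,\qquad \rho Y_2\theta_k=\sigma^{k-1}-k\theta_k\pi .
\end{equation}
The vector $\theta$ ranges over the compact set $\{N=1\}$. For each $\theta$, $\pi(\cdot,\theta)$ is a non-zero polynomial of degree at most $n-2$. Writing $\pi_j=\pi(j,\theta)$, it follows that
\[
\mu=\min_\theta\max_{1\le j\le n-1}\pi_j^2>0 .
\]
Let $K=4n^\ell/\mu$, and define
\begin{equation}\label{explicit}
\begin{split}
U_0&=N+\varepsilon z_1^\ell,\\
U_j&=N\big[1+\theta_1^2+\varepsilon\big(2(\sigma-j)^\ell-K\pi_j^2\big)\big]\quad\text{on }\{\eta\ne0\},\qquad j=1,\dots,n-1 .
\end{split}
\end{equation}

\begin{prop}\label{chained}
For all sufficiently small $\varepsilon>0$, depending only on $n$, the pieces $V_j=U_j^{2/\ell}$, $0\le j\le n-1$, define a ridged potential.
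\end{prop}

\begin{proof}
For small $\varepsilon$, the $U_j$ are positive away from the origin and homogeneous of degree $\ell$. The constants in the $O(\cdot)$ terms below are independent of $\varepsilon$. For $j\ge1$,
\[
U_j-U_0=N\omega_j,\qquad \omega_j=\theta_1^2+\varepsilon\big(\phi_j(\sigma)-K\pi_j^2\big),\qquad \phi_j(\sigma)=2(\sigma-j)^\ell-\sigma^\ell .
\]
As $\phi_j\to\infty$ when $|\sigma|\to\infty$, a piece $j\ge1$ can be active only where
\begin{equation}\label{window}
\sigma=O(1),\qquad \theta_1=O(\sqrt\varepsilon).
\end{equation}
In particular, only $U_0$ is active near a non-zero point with $\eta=0$. Hence $V$ is continuous and the active sets are closed in $\R^n\setminus\{0\}$. Since $V$ is homogeneous of degree two, (R1) holds.

For (R2), it suffices by homogeneity, compactness and $|Y_1|\geq1$ to show that $Y_1U_j$ and $Y_2U_j$ cannot both vanish where $j$ is active. If both vanish for $j=0$, then $z_1=\eta_1=0$. Choosing $i$ with $\pi_i^2\ge\mu$ gives $\omega_i\le\varepsilon(2n^\ell-K\mu)<0$, so $U_0$ is not active. If $j\ge1$ is active and $Y_1U_j=0$, then $\sigma=j$. Comparing $U_j$ with $U_i$, where $\pi_i^2\geq\mu$, gives $\pi_j^2\ge\mu-2n^\ell/K=\mu/2$. By \eqref{derivs} and \eqref{window},
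\[
Y_2U_j=\rho^{\ell-1}\big(\ell\pi_j+O(\sqrt\varepsilon)\big)\ne0 .
\]

For (R3), distinct $i,j\ge1$ have $Y_1U_i\ne Y_1U_j$ because $\ell-1$ is odd. Suppose that $0$ and $j\geq1$ are both active, so that $\omega_j=0$, and that $Y_1\omega_j=0$. Then $\sigma$ is the only critical point of $\phi_j$, which is its minimiser. So $\phi_j(\sigma)\le\phi_j(j)\le-1$, and $\omega_j=0$ forces $\theta_1^2\ge\varepsilon$. Therefore $\rho Y_2\omega_j=2\theta_1+O(\varepsilon)\ne0$.

For (R4), let a $C^1$ admissible path leave the origin with velocity $aY_1+bY_2\ne0$. Then $z_1/t\to a$ and $\eta_k/t^k\to ba^{k-1}/k$. The limit point is non-zero, and either $\eta=0$ or $\theta_k=\theta_1\sigma^{k-1}/k$ there. If a piece $j\ge1$ were active at this point, \eqref{window} would give $\theta=O(\sqrt\varepsilon)$, contradicting $N(\theta)=1$. So only $U_0$ is active near the limit point. By homogeneity, the path meets no ridge point for small $t>0$.
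\end{proof}

For the car-like vehicle of \cite{FDRM}, in its chained coordinates, $n=4$, $\ell=12$ and
\[
N=z_2^{12}+(z_1z_2-z_3)^6+(z_1^2z_2-2z_1z_3+2z_4)^4 .
\]
The potential has four pieces. Theorem~\ref{main} applies in particular to the parallel parking configurations $z=(0,0,0,z_4)$, at which the law of \cite{FDRM} is undefined.

\section{Conclusion}

Potential energy shaping and damping injection have been shown to stabilise globally, in the Carath\'eodory sense, every system \eqref{plant} whose set-point is reachable and satisfies the rank condition. The law is independent of inertia and damping, uses bounded shaping and damping forces, and converges exponentially or in finite time. The analysis assumes exact state measurements. Measurement noise, sampled implementation and the tuning of \eqref{explicit} have not been studied here.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{eik}]
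The function $d$ is finite by Assumption~\ref{ass}(a) and continuous at the origin by Lemma~\ref{nil}. Take a nearly shortest path from $q$ to $0$, and apply its input $v=Q^\top\dot q$ from a point close to $q$. The new path has the same length and ends close to the origin, where $d$ is small. So $d$ is upper semicontinuous.

Now let $q_i\to q$ and $d(q_i)\to L$. Take admissible paths on $[0,1]$ from $q_i$ to $0$, with constant speeds tending to $L$. A subsequence converges uniformly, with velocities converging weakly in $L^2$. The limit is admissible and has length at most $L$. So $d$ is lower semicontinuous.

Let $\xi$ be a subgradient of $d$ at $y\ne0$. Along the flow of $Qv$ with $v$ a constant unit vector, $d(y(t))\le d(y)+t$. Hence $|Q^\top(y)\xi|\le1$. For small $t>0$, take a unit-speed admissible path from $y$ to $0$ of length at most $d(y)+t^2$, and let $y_t$ be its point at time $t$. Then
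\[
d(y_t)\le d(y)-t+t^2,\qquad y_t-y=Q(y)\int_0^tv\,ds+O(t^2).
\]
The subgradient inequality gives $-t+t^2\ge-t|Q^\top(y)\xi|-o(t)$, so $|Q^\top(y)\xi|\ge1$.

The same argument applies to $\hat d$. Finally, inserting $\hat d(\Delta_sy)=s\hat d(y)$ in the subgradient inequality and letting $s\to1$ from both sides gives $\xi^\top E(y)=\hat d(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{approx}]
\emph{Inf-convolution.}
Put $P_y(x)=f(y)+\Lambda|x-y|^2$ and $f_\Lambda=\min_yP_y$. If $y$ is a minimiser for $x\in A$, then $\Lambda|x-y|^2\le f(x)-f(y)\le\max_Af$. Hence $|x-y|\to0$ uniformly as $\Lambda\to\infty$. By uniform continuity of $f$ near $A$, also $\Lambda|x-y|^2\to0$ and $f_\Lambda\to f$ uniformly on $A$.

The vector $\xi=2\Lambda(x-y)=\nabla P_y(x)$ is a subgradient of $f$ at $y$, and $|Y_aP_y(x)-\xi^\top Y_a(y)|\le C\Lambda|x-y|^2$. Fix $\Lambda$ so that this error, $|x-y|$ and $f-f_\Lambda$ are all less than $\varepsilon/2$.

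\emph{Reduction to a finite set.}
Call $(x,y)\in A\times\R^n$ \emph{good} if $P_y$ satisfies (ii) at $x$ with $\varepsilon/2$ in place of $\varepsilon$. The good pairs form a relatively open set, which contains all pairs with $P_y(x)=f_\Lambda(x)$. By compactness, there is $\delta\in(0,\varepsilon)$ such that all pairs with $P_y(x)\le f_\Lambda(x)+\delta$ are good. Again by compactness, there is a finite set $S$ with $\min_{y\in S}P_y\le f_\Lambda+\delta/2$ on $A$.

\emph{Perturbation.}
Cover $A$ by those closed cubes $B$ of a grid of side $h$ that meet $A$, and fix points $x_B\in A\cap B$. To each pair $(y,B)$ with $y\in S$, assign a centre $\zeta\in B$ and the polynomial
\[
P(x)=P_y(x)+K|x-\zeta|^2 .
\]
Let $\mathcal P$ be the family of these polynomials. Suppose that $P$ attains $\min\mathcal P$ at $x\in A$. Comparing it with the members whose cube contains $x$ gives
\[
|x-\zeta|\le\sqrt n\,h,\qquad f_\Lambda(x)\le P_y(x)\le P(x)\le f_\Lambda(x)+\delta/2+Knh^2 .
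\]
Also $|\nabla P(x)-\nabla P_y(x)|\le2K\sqrt n\,h$. So, for any $K$, (i) and (ii) hold once $h$ is small, however the centres are chosen.

\emph{Choice of the centres.}
Assume $Kh\le1$. Call two pairs \emph{neighbours} if their cubes are within distance $2\sqrt n\,h$. Only neighbours can minimise at a common point. Each pair has at most $N_0$ neighbours, where $N_0$ depends only on $n$ and $S$.

For neighbours, $\nabla(P-P')$ is the constant vector $\omega=2\Lambda(y'-y)+2K(\zeta'-\zeta)$, which is bounded independently of $K$ and $h$. Wherever $P$ minimises, $|x-x_B|\le2\sqrt n\,h$, and so $|\omega^\top(Y_a(x)-Y_a(x_B))|\le C_1h$. Thus (iii) holds for these two members provided that
\[
|\omega^\top Y_a(x_B)|>C_1h\qquad\text{for all }a .
\]

Choose the centres one at a time, imposing this condition against each neighbour already treated. The fields $Y_a$ are bounded away from zero on $A$. Each condition therefore excludes for $\zeta$ a slab of width at most $C_2h/K$, which meets $B$ in volume at most $C_3h^n/K$. The constants $C_1,C_2,C_3$ do not depend on $K$ or $h$. If $K>lN_0C_3$, a choice is always available. Fixing such a $K$, and then a small $h$, completes the proof.
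\end{proof}

\begin{proof}[Proof of Proposition~\ref{unique}]
The argument follows the avoidance principle of Aizenman \cite{Aizenman}. Work with the state $x=(q,v)$. Let $Z$ be the closed set of states at which either $q=0$, or $g_i^\top v=g_j^\top v$ for two distinct active pieces.

Consider a solution, in either sense, at a state outside $Z$. Its configuration is $C^1$, and the active pieces have distinct time derivatives. So a single piece, determined by the state, is active immediately afterwards, and a single piece is active immediately before. For $\alpha=1$, each piece defines a smooth vector field. Hence the solution $\varphi_t(x)$ is unique in both senses, with isolated ridge times, until the first time $T(x)$ at which it meets $Z$. It remains to show that $T=\infty$ almost everywhere.

By (R3), the functions $V_i-V_j$ and $(g_i-g_j)^\top v$ have independent differentials where $i$ and $j$ are both active. So $Z$ is covered by countably many compact subsets $S$ of submanifolds of codimension at least two. In particular, $Z$ is null, and the open $\varepsilon$-neighbourhood $S_\varepsilon$ of each $S$ has volume $O(\varepsilon^2)$.

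Fix the bounded, open, positively invariant set $\Omega=\{\Hd<h\}$, and replace $F$ by a sequence of mollifications. The term $M^{-1}F$ depends only on $q$ and enters only $\dot v$, so it does not contribute to the divergence. The smoothed vector fields therefore have divergence bounded on $\Omega$ by a common constant $L$. Uniform limits of their solutions are Filippov solutions. By uniqueness, their solutions from $x\in\Omega$ converge to $\varphi(x)$ uniformly on $[0,t]$ whenever $t<T(x)$, and so eventually remain in $\Omega$ on that interval. Liouville's formula and Fatou's lemma give, in outer measure,
\[
\operatorname{vol}\{x\in\Omega:\ t<T(x),\ \varphi_t(x)\in S_\varepsilon\}\le e^{Lt}\operatorname{vol}S_\varepsilon .
\]

Let $b$ exceed the speed of all solutions in $\Omega$. Suppose that $0<T(x)\le t_1$ and $\varphi_{T(x)}(x)\in S$. Then $\varphi_t(x)\in S_\varepsilon$ at the last multiple $t$ of $\varepsilon/b$ strictly before $T(x)$. The set of such $x$ thus has outer measure at most $(1+bt_1/\varepsilon)e^{Lt_1}O(\varepsilon^2)$, which tends to zero with $\varepsilon$. Taking a countable union over $S$, $h$ and $t_1$ completes the proof.
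\end{proof}

\end{document}
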